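# Optimal concentration of gradients in scrambling quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the gradient of a quantum neural network (QNN), evaluated on random data, follows the gradient predicted by out-of-time-ordered correlators (OTOCs). Garcia, Bu and Jaffe bounded the difference using Levy's lemma. We replace their bound with one that is optimal up to absolute constants, simultaneously in the input and output dimensions, the true error, the OTOC bound on that error, the number of data points and the confidence level. The gain is exponential in the number of input and output qubits, and the new bound vanishes with the true error. For a random scrambling target, we deduce that one data point gives the OTOC gradient with an error exponentially small in the number of input qubits. We also bound the slope of the OTOC landscape by the OTOC itself.

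## 1 Introduction

A quantum neural network (QNN) learns a target unitary by adjusting the parameters of a circuit, usually by gradient descent. Deep random circuits obstruct this procedure [1], and so do targets that scramble information [2, 3]. The scrambling of the network itself has been related to its performance in [4–6].

Garcia, Bu and Jaffe [7] made this relation analytic. They expressed the gradient of the true error through the out-of-time-ordered correlator (OTOC) and an overlap with the target. Their main theorem places the gradient at a random data point within a certain radius of this value. That radius, however, always exceeds the gradient it surrounds (Section 4), and it stays positive after the target has been learned. This leaves the question of how accurately the OTOC landscape describes the gradients used in training.

In this work we find the optimal radius. Theorem 1 gives a concentration inequality for every QNN and any number of data points. Theorem 2 constructs networks that attain it, up to absolute constants, for all admissible values of the parameters. The result of [7] for scrambling targets is an average over the target, and Corollary 2 extends it to one target and one data point.

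To our knowledge, the bound of [7] has not been improved before. The closest other result is due to Styliaris, Anand and Zanardi [8], who showed that the output purity on one random state concentrates about a value fixed by the OTOC. Concentration of measure has also been applied to gate fidelities [9] and distances between channels [10], and higher-order concentration on the sphere [11] has been used for state designs [12].

Our probabilistic tools are two moment estimates of Latała [13, 14], the first in the form given by Adamczak and Wolff [15]. We take the description of the OTOC by a reduced channel from [8, 16]. The new steps are to bound the tensor norms in these estimates by the true error and the OTOC, and to construct the extremal networks.

### 1.1 Background on scrambling

Let $U$ act on $N$ qubits, divided into $A,B$ at the input and $C,D$ at the output. System $A$ has $N_A$ qubits and dimension $d_A=2^{N_A}$, and similarly for the others. We assume $N_A,N_C\ge1$ and write $d_{\rm tot}=2^N$ and $\langle\cdot\rangle=\mathrm{Tr}(\cdot)/d_{\rm tot}$. The averaged OTOC is

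$$\overline{\rm OTOC}(U)=\mathbb E_{O_A}\mathbb E_{O_D}\langle UO_AU^\dagger O_DUO_AU^\dagger O_D\rangle,\tag{1.1}$$

where $O_A$ and $O_D$ are uniformly random Pauli strings on $A$ and $D$. It lies between $d_A^{-2}$ and $1$, and small values indicate strong scrambling. Its Haar average is [7]

$$\overline{\rm OTOC}_{\rm scram}=\frac1{d_A^2}+\frac{(d_A^2-1)(d_C^2-1)}{d_A^2(d_{\rm tot}^2-1)}\le\frac1{d_A^2}+\frac1{d_D^2}.\tag{1.2}$$

## 2 Preliminaries

We use the model of [7]. A QNN is a unitary $U(\boldsymbol\theta)=\prod_le^{-i\theta_lV_l}W_l$, with Hermitian $V_l$ and fixed unitaries $W_l$. The target is a unitary $U_S$. The data are states $\rho_d=|\psi_d\rangle\langle\psi_d|\otimes I_B/d_B$ for $d=1,\dots,n_S$, where the $\psi_d$ are independent and Haar random on $A$. The loss function is

$$L_d=\mathbb E_{O_C}\left|\mathrm{Tr}(U\rho_dU^\dagger O_C)-\mathrm{Tr}(U_S\rho_dU_S^\dagger O_C)\right|^2.\tag{2.1}$$

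The empirical error is $\hat L=n_S^{-1}\sum_dL_d$, and the true error is $L=\mathbb EL_d$. Set

$$G=\frac{d_A^2}{(d_A+1)d_C^2},\qquad L_+=G\left[\sqrt{\overline{\rm OTOC}(U)}+\sqrt{\overline{\rm OTOC}(U_S)}\right]^2.\tag{2.2}$$

It is shown in [7] that $L\le L_+$ and

$$\partial_{\theta_l}L=G\left[\partial_{\theta_l}\overline{\rm OTOC}(U)-2\,\partial_{\theta_l}{\rm OP}(U,U_S)\right],\tag{2.3}$$

where ${\rm OP}(U,U_S)=\mathbb E_{O_A}\mathbb E_{O_D}\langle UO_AU^\dagger O_DU_SO_AU_S^\dagger O_D\rangle$. The main theorem of that paper states that, with probability at least $1-\epsilon$,

$$|\partial_{\theta_l}L_d-\partial_{\theta_l}L|\le\eta_gf(\epsilon),\tag{2.4}$$

where

$$\eta_g=8\|V_l\|_\infty\left(\sqrt{d_A(d_A+1)L_+}+2\right),\qquad f(\epsilon)=\sqrt{\frac{9\pi^3}{2d_A}\ln\frac2\epsilon}.$$

Averaging $L$ over a Haar random target gives [7]

$$L_{\rm scram}=G\left[\overline{\rm OTOC}(U)+\overline{\rm OTOC}_{\rm scram}-2d_A^{-2}\right],\tag{2.5}$$

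so that $\partial_{\theta_l}L_{\rm scram}=G\,\partial_{\theta_l}\overline{\rm OTOC}(U)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## 3 Main results

Our bounds are simplest in the following units:

$$\mu=\min(d_A,d_C),\qquad r=\frac{d_A}{\mu},\qquad\gamma=\frac{\mu G}{d_A^3},\qquad h=\sqrt{\frac L\gamma},\qquad H=\sqrt{\frac{L_+}\gamma}.\tag{3.1}$$

Thus $h$ measures the true error and $H$ measures the two OTOCs. We show in Appendix B that

$$0\le h\le H,\qquad2\sqrt r\le H\le2\mu\sqrt r.\tag{3.2}$$

Define

$$a_1=\min(h,\sqrt r),\qquad a_2=\min(h,\sqrt H,\sqrt\mu),\qquad a_3=\min(h,1).$$

With $\bar t=\min(t,d_A)$, let

$$\sigma=h\sqrt{r+\mu},\qquad b(t)=a_1\sqrt r+a_2\sqrt\mu+a_3\sqrt{\bar t\,(r+\bar t)}.\tag{3.3}$$

The optimal radius is

$$R(h,H)=\gamma\left[\sigma\sqrt{\frac t{n_S}}+b(t)\frac t{n_S}\right],\qquad t=\min\left(\ln\frac2\epsilon,\ n_Sd_A\right).\tag{3.4}$$

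### 3.1 Gradient of the empirical error

**Theorem 1.** *There is an absolute constant $K$ such that, for every QNN, every target, every $n_S\ge1$ and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$|\partial_{\theta_l}\hat L-\partial_{\theta_l}L|\le K\|V_l\|_\infty R(h,H),\tag{3.5}$$

*where $\partial_{\theta_l}L$ is given by Eq. (2.3). Moreover,*

$$\mathrm{Var}(\partial_{\theta_l}\hat L)\le\frac{64\|V_l\|_\infty^2\gamma^2\sigma^2}{n_S}=\frac{64\|V_l\|_\infty^2(d_A+\mu^2)}{n_S\,d_A(d_A+1)d_C^2}\,L.\tag{3.6}$$

The proof is in Appendix C. The radius tends to zero with $L$, so the noise in the gradient disappears as the network learns. Since $R$ increases with $h$, we may also replace $h$ by $H$. The resulting bound uses only the quantities that enter Ineq. (2.4), and it is already much smaller.

**Corollary 1.** *For $n_S=1$ and every $\epsilon\in(0,1)$,*

$$\|V_l\|_\infty R(H,H)\le\frac{\eta_gf(\epsilon)}{d_C+\sqrt{d_A}},\tag{3.7}$$

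*and*

$$\|V_l\|_\infty R(H,H)\lesssim\left(\ln\frac2\epsilon\right)^{3/2}\left(\frac1{d_Ad_C}+\frac1{d_A^{3/2}}\right)\eta_gf(\epsilon).\tag{3.8}$$

We prove this in Appendix E.

### 3.2 Optimality

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $N_A,N_C,n_S\ge1$, $\epsilon\in(0,\epsilon_0]$, and any positive numbers $h,H$ satisfying (3.2). For every sufficiently large $N_B$, there are a QNN with $\|V_l\|_\infty=1$, a parameter value and a target such that*

$$L\le\gamma h^2,\qquad L_+\le9\gamma H^2,$$

*and, with probability greater than $\epsilon$,*

$$|\partial_{\theta_l}\hat L-\partial_{\theta_l}L|\ge c\,R(h,H).\tag{3.9}$$

The proof is in Appendix D. Since $R(h,3H)\le\sqrt3\,R(h,H)$, the two theorems match. They determine the worst-case fluctuation of the gradient under upper bounds on $L$ and $L_+$, from typical deviations to the largest possible ones.

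### 3.3 The OTOC landscape

For a scrambling target, the gradient of the empirical error is close to the OTOC term in Eq. (2.3) alone.

**Corollary 2.** *Fix $U$, and draw $U_S$ from a unitary 2-design, independently of the data. Then*

$$\mathbb E\left|\frac{\partial_{\theta_l}\hat L}G-\partial_{\theta_l}\overline{\rm OTOC}(U)\right|^2\le\|V_l\|_\infty^2\left[\frac{192}{n_Sd_A}+\frac{16}{d_A^2(d_{\rm tot}^2-1)}\right].\tag{3.10}$$

One target and one data point therefore give the OTOC gradient with an error of order $\|V_l\|_\infty2^{-N_A/2}$. The size of that gradient is limited by the OTOC itself.

**Proposition 1.** *Every QNN satisfies*

$$\left|\partial_{\theta_l}\overline{\rm OTOC}(U)\right|\le\frac{4\|V_l\|_\infty}{\sqrt r}\,\overline{\rm OTOC}(U)^{3/4}.\tag{3.11}$$

*Neither the constant $4$ nor the exponent $3/4$ can be improved.*

Both statements are proved in Appendix E. The corresponding estimate in [7] is $4\|V_l\|_\infty$; see [17] for a speed limit on the OTOC under time evolution. By Eq. (1.2), the landscape is flat wherever the OTOC is near its Haar value, provided $d_A$ and $d_D$ are large.

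## 4 Scaling examples

Take $\|V_l\|_\infty=1$, $n_S=1$ and fixed $\epsilon$. Appendix B gives

$$|\partial_{\theta_l}L|\le8\gamma\mu^2r=\frac{8\mu^2}{(d_A+1)d_C^2}\le\frac8{\max(d_A,d_C)},\tag{4.1}$$

and the order $\gamma\mu^2r$ is attained in Appendix D.2. The radius in Ineq. (2.4) exceeds $150/\sqrt{d_A}$, so that inequality never determines the sign of $\partial_{\theta_l}L_d$. The radius in Theorem 1 is at most of order $\gamma\mu^2r\,(\mu^{-1}+d_A^{-1/2})$. The table compares orders of magnitude.

| Subsystems | Largest gradient of $L$ | Smallest radius in (2.4) | Largest radius in (3.5) |
|---|---|---|---|
| $\sqrt{d_A}\le d_C\le d_A$ | $d_A^{-1}$ | $d_A^{-1/2}$ | $d_A^{-3/2}$ |
| $d_C=2$ | $d_A^{-1}$ | $1$ | $d_A^{-1}$ |
| $d_A=2$ | $d_C^{-2}$ | $1$ | $d_C^{-2}$ |

When $A$ and $C$ are both large, one data point resolves a gradient of the largest order with vanishing relative error. When either is a single qubit, Theorem 2 shows that the noise can be comparable to the largest possible gradient.

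## 5 Discussion

We have found the optimal concentration of the QNN gradient about its OTOC expression. The optimality is a worst-case statement. The extremal networks use a large system $B$ and non-local gates, and their OTOCs are prescribed only up to a constant factor. Particular architectures may fluctuate less, and it would be interesting to find the optimal radius for brick-wall circuits of a given depth.

It was asked in [7] whether weak scrambling can remove barren plateaus. For the loss function (2.1), Ineqs. (3.6) and (4.1) rule this out whenever $A$ or $C$ contains a fixed fraction of the qubits and the generators have polynomially bounded norm. Our results do not decide the case in which both subsystems are small.

## A Moment inequalities

Let $T$ be a real or complex tensor, and let $\mathcal J$ be a partition of its indices into $|\mathcal J|$ blocks. The norm $\|T\|_{\mathcal J}$ is the largest modulus obtained by contracting each block with a tensor of unit Euclidean norm. Equivalently, one contracts all blocks but one and maximizes the Euclidean norm of what remains.

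**Lemma 1** ([13]; [15, Theorem 1.3]). *Let $w$ be a standard real Gaussian vector and $\phi$ a real polynomial of degree at most four. For $p\ge2$,*

$$\|\phi(w)-\mathbb E\phi(w)\|_p\asymp\sum_{k=1}^4\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\mathbb E\,\mathbf D^k\phi(w)\|_{\mathcal J},\tag{A.1}$$

*where $\mathbf D^k\phi$ is the tensor of $k$-th derivatives and $\mathcal J$ runs over the partitions of $\{1,\dots,k\}$.*

We apply this to a standard complex Gaussian vector $g=Jw$, where $J=[\,I\ \ iI\,]/\sqrt2$ has operator norm one. Three consequences are

$$\|\phi-\mathbb E\phi\|_p\gtrsim\sqrt p\,\|\phi-\mathbb E\phi\|_2,\tag{A.2}$$

$$\|\phi-\mathbb E\phi\|_p\gtrsim p^2\max_{|g|=1}|\phi(g)|\quad\text{for homogeneous quartic }\phi,\tag{A.3}$$

$$\|g^\dagger Fg\|_p\asymp\sqrt p\,\|F\|_{\rm HS}+p\|F\|_\infty\quad\text{for traceless Hermitian }F.\tag{A.4}$$

The first follows by comparing (A.1) at $p$ and at $2$. The second keeps only the partition into four blocks. The third is the quadratic case.

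**Lemma 2** ([14, Corollary 2]). *Let $Z_1,\dots,Z_{n_S}$ be independent copies of a centered random variable $Z$. For $p\ge2$,*

$$\Big\|\sum_dZ_d\Big\|_p\asymp\sup\left\{\frac p\nu\Big(\frac{n_S}p\Big)^{1/\nu}\|Z\|_\nu:\ \max\Big(2,\frac p{n_S}\Big)\le\nu\le p\right\}.\tag{A.5}$$

The cited statement concerns symmetric variables. It applies to centered ones because inserting independent random signs changes the left side by at most a factor of two.

## B Properties of the reduced channel

In the appendices we write $n=d_A=\mu r$ and $\partial=\partial_{\theta_l}$. We have $\|\partial U\|_\infty=\|V_l\|_\infty$. All gradients are linear in $\partial U$, so we may assume $\|V_l\|_\infty=1$.

For operators $W,W'$ on the $N$ qubits, define

$$\Phi_{W,W'}(X)=\sqrt{\frac{d_C}\mu}\ \mathrm{Tr}_D\left[W\Big(X\otimes\frac{I_B}{d_B}\Big)W'^\dagger\right],\qquad\Phi_W=\Phi_{W,W}.$$

Let

$$\Delta=\Phi_U-\Phi_{U_S},\qquad\Gamma=\partial\Phi_U=\Phi_{\partial U,U}+\Phi_{U,\partial U}.$$

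For unitary $U$, neither $\Phi_U(I)$ nor $\mathrm{Tr}\,\Phi_U(X)$ depends on $U$. Hence $\Delta$ and $\Gamma$ annihilate $I$ and have traceless outputs.

We use four norms of a linear map $\Lambda$ from operators on $A$ to operators on $C$. With $u,v$ unit vectors, they are

$$\|\Lambda\|_F^2=\sum_{i,j}\|\Lambda(|i\rangle\langle j|)\|_{\rm HS}^2,\qquad\|\Lambda\|_{(1)}=\sup_{\|X\|_{\rm HS}=1}\|\Lambda(X)\|_{\rm HS},$$

$$\|\Lambda\|_{(2)}^2=\sup_u\sum_j\|\Lambda(|u\rangle\langle j|)\|_{\rm HS}^2,\qquad\|\Lambda\|_{(3)}=\sup_{u,v}\|\Lambda(|u\rangle\langle v|)\|_{\rm HS}.$$

Each is at most $\|\Lambda\|_F$. Let $O_\alpha$ run over the $d_C^2$ Pauli strings on $C$, and define matrices $\Lambda_\alpha$ by

$$\mathrm{Tr}(\Lambda_\alpha X)=d_C^{-1/2}\,\mathrm{Tr}(O_\alpha\Lambda(X)).$$

Parseval's identity gives

$$\|\Lambda(X)\|_{\rm HS}^2=\sum_\alpha|\mathrm{Tr}(\Lambda_\alpha X)|^2,\qquad\|\Lambda\|_{(2)}^2=\Big\|\sum_\alpha\Lambda_\alpha^\dagger\Lambda_\alpha\Big\|_\infty.\tag{B.1}$$

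The matrices $\Delta_\alpha$ and $\Gamma_\alpha$ are Hermitian and traceless.

### B.1 Errors and OTOCs as norms

By Eq. (B.1) and the second moment of a Haar random state,

$$L_d=\gamma\,n(n+1)\,\|\Delta(|\psi_d\rangle\langle\psi_d|)\|_{\rm HS}^2,\qquad L=\gamma\|\Delta\|_F^2.\tag{B.2}$$

The identity $\mathbb E_{O_D}O_DYO_D=\mathrm{Tr}_DY\otimes I_D/d_D$ gives

$$\overline{\rm OTOC}(U)=\frac{\mathbb E_{O_A}\|\mathrm{Tr}_D(UO_AU^\dagger)\|_{\rm HS}^2}{d_{\rm tot}d_D}=\frac\mu{n^3}\|\Phi_U\|_F^2.\tag{B.3}$$

Therefore $h=\|\Delta\|_F$ and $H=\|\Phi_U\|_F+\|\Phi_{U_S}\|_F$.

### B.2 Norm bounds

**Lemma 3.** *If $\|W\|_\infty,\|W'\|_\infty\le1$, then $\Lambda=\Phi_{W,W'}$ satisfies*

$$\|\Lambda\|_{(1)}\le\sqrt r,\qquad\|\Lambda\|_{(2)}\le\sqrt\mu,\qquad\|\Lambda\|_{(3)}\le1,\qquad\|\Lambda\|_F\le\mu\sqrt r.$$

*In addition, $\|\Phi_W\|_{(2)}^2\le\|\Phi_W\|_F$.*

*Proof.* The first bound follows from $\|\mathrm{Tr}_DY\|_{\rm HS}\le\sqrt{d_D}\|Y\|_{\rm HS}$ and $d_Cd_D=nd_B$.

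If $\mu=n$, then $r=1$, and the first bound implies the second and third. Suppose instead that $\mu=d_C$. Then $\Lambda(|u\rangle\langle v|)$ has trace norm at most one, which proves the third bound. Also,

$$\Lambda_\alpha=\frac1{\sqrt\mu\,d_B}\mathrm{Tr}_B(W'^\dagger O_\alpha W)$$

has operator norm at most $\mu^{-1/2}$. There are $\mu^2$ values of $\alpha$, so Eq. (B.1) proves the second bound. In both cases, $\|\Lambda\|_F^2\le n\|\Lambda\|_{(2)}^2\le\mu^2r$.

The last claim uses complete positivity. We have $\Phi_W(X)=\sum_\kappa K_\kappa XK_\kappa^\dagger$, where

$$K_{(x,y)}=(d_C/\mu)^{1/4}d_B^{-1/2}\,\langle x|_DW|y\rangle_B.$$

Expanding the Hilbert–Schmidt norm gives

$$\sum_j\|\Phi_W(|u\rangle\langle j|)\|_{\rm HS}^2=\sum_{\kappa,\lambda}\langle u|K_\lambda^\dagger K_\kappa|u\rangle\,\mathrm{Tr}(K_\kappa^\dagger K_\lambda).\tag{B.4}$$

In the same way,

$$\|\Phi_W(|u\rangle\langle u|)\|_{\rm HS}^2=\sum_{\kappa,\lambda}|\langle u|K_\lambda^\dagger K_\kappa|u\rangle|^2,\qquad\|\Phi_W\|_F^2=\sum_{\kappa,\lambda}|\mathrm{Tr}(K_\kappa^\dagger K_\lambda)|^2.\tag{B.5}$$

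By the Cauchy–Schwarz inequality, (B.4) is at most $\|\Phi_W\|_{(3)}\|\Phi_W\|_F\le\|\Phi_W\|_F$. ∎

In particular, $\|\Delta\|_{(2)}\le\sqrt{2H}$. Collecting the bounds, we obtain

$$\|\Delta\|_{(i)}\le2a_i\ \ (i=1,2,3),\qquad\|\Gamma\|_{(1)}\le2\sqrt r,\quad\|\Gamma\|_{(2)}\le2\sqrt\mu,\quad\|\Gamma\|_{(3)}\le2.\tag{B.6}$$

Ineq. (3.2) follows from Lemma 3 and $\|\Phi_U(I/\sqrt n)\|_{\rm HS}=\sqrt r$. Ineq. (4.1) follows from $\partial L=2\gamma\langle\Delta,\Gamma\rangle_F$ and $\|\Delta\|_F,\|\Gamma\|_F\le2\mu\sqrt r$.

## C Proof of Theorem 1

### C.1 Reduction to a Gaussian polynomial

Let $g$ be a standard complex Gaussian vector in $\mathbb C^n$. Then $\psi=g/|g|$ is Haar random and independent of $|g|$, and $\mathbb E|g|^4=n(n+1)$. Define

$$\phi(g)=\mathrm{Tr}\left[\Delta(gg^\dagger)\Gamma(gg^\dagger)\right]=\sum_\alpha(g^\dagger\Delta_\alpha g)(g^\dagger\Gamma_\alpha g),$$

$$Z=n(n+1)\left[\phi(\psi)-\mathbb E\phi(\psi)\right].$$

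Let $Z_d$ be the value of $Z$ at $\psi_d$. By Eq. (B.2),

$$\partial\hat L-\partial L=\frac{2\gamma}{n_S}\Sigma,\qquad\Sigma=\sum_dZ_d.\tag{C.1}$$

The variable $Z$ is the conditional expectation of $\phi(g)-\mathbb E\phi(g)$ given $\psi$. Jensen's inequality gives

$$\|Z\|_p\le\|\phi(g)-\mathbb E\phi(g)\|_p.\tag{C.2}$$

Introduce

$$T_{i_1i_2i_3i_4}=\sum_\alpha(\Delta_\alpha)_{i_1i_2}(\Gamma_\alpha)_{i_3i_4},\qquad M=\sum_\alpha(\Delta_\alpha\Gamma_\alpha+\Gamma_\alpha\Delta_\alpha).$$

Regard $\phi$ as a function of the real vector $w$. Its expected derivatives of odd order vanish by parity. If $g'$ is an independent copy of $g$, tracelessness shows that the quadratic part of $\mathbb E_{g'}\phi(g+g')$ is $g^\dagger Mg$. Thus $\mathbb E\,\mathbf D^2\phi$ is the Hessian of $g^\dagger Mg$.

The tensor $\mathbf D^4\phi$ is obtained by applying $J$ or $\bar J$ to each index of $T$ and summing over the 24 permutations of the indices. Applying these contractions does not increase any partition norm. Lemma 1 now yields

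$$\|Z\|_p\lesssim\sqrt p\,\|M\|_{\rm HS}+p\|M\|_\infty+\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}.\tag{C.3}$$

### C.2 Tensor norms

Write $\sum_\alpha\Delta_\alpha\Gamma_\alpha$ as a block row times a block column. Eqs. (B.1) and (B.6) give

$$\|M\|_{\rm HS}\le2\|\Delta\|_F\|\Gamma\|_{(2)}\le4h\sqrt\mu,\qquad\|M\|_\infty\le2\|\Delta\|_{(2)}\|\Gamma\|_{(2)}\le8a_2\sqrt\mu.\tag{C.4}$$

The same argument bounds the operator norms of $\sum_\alpha\Delta_\alpha\otimes\Gamma_\alpha$ and $\sum_\alpha\Delta_\alpha\otimes\Gamma_\alpha^{\mathsf T}$ by $\|\Delta\|_{(2)}\|\Gamma\|_{(2)}$. These are the norms of $T$ for the partitions $\{13\}\{24\}$ and $\{14\}\{23\}$.

For the other partitions, let $\mathbf X$ be the $d_C^2\times n^2$ matrix with entries $(\Delta_\alpha)_{i_1i_2}$. Contracting either $i_1$ or $i_2$ with a unit vector $u$ gives a $d_C^2\times n$ matrix $\mathbf X_u$. Since the $\Delta_\alpha$ are Hermitian,

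$$\|\mathbf X\|_{\rm HS}=h,\quad\|\mathbf X\|_\infty=\|\Delta\|_{(1)},\quad\|\mathbf X_u\|_{\rm HS}\le\|\Delta\|_{(2)},\quad\|\mathbf X_u\|_\infty\le\|\Delta\|_{(3)}.$$

Contracting the two indices with two unit vectors gives a vector of length at most $\|\Delta\|_{(3)}$. Define $\mathbf Y$ from $\Gamma$ in the same way, so that $T=\mathbf X^{\mathsf T}\mathbf Y$.

Now contract the singleton blocks, and bound the Hilbert–Schmidt norm of a product by the Hilbert–Schmidt norm of one factor times the operator norm of the other. For $\{12\}\{34\}$, use the operator norm of both factors. The results for all fifteen partitions are as follows.

| Partition | Bound on its norm | Order, by (B.6) |
|---|---|---|
| $\{1234\}$ | $\Vert\Delta\Vert_F\Vert\Gamma\Vert_{(1)}$ | $h\sqrt r$ |
| $\{12\}\{34\}$ | $\Vert\Delta\Vert_{(1)}\Vert\Gamma\Vert_{(1)}$ | $a_1\sqrt r$ |
| $\{13\}\{24\}$, $\{14\}\{23\}$ | $\Vert\Delta\Vert_{(2)}\Vert\Gamma\Vert_{(2)}$ | $a_2\sqrt\mu$ |
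| $\{1\}\{234\}$, $\{2\}\{134\}$ | $\Vert\Delta\Vert_{(2)}\Vert\Gamma\Vert_{(1)}$ | $a_2\sqrt r$ |
| $\{3\}\{124\}$, $\{4\}\{123\}$ | $\min(\Vert\Delta\Vert_F\Vert\Gamma\Vert_{(3)},\Vert\Delta\Vert_{(1)}\Vert\Gamma\Vert_{(2)})$ | $\min(h,a_1\sqrt\mu)$ |
| $\{1\}\{2\}\{34\}$ | $\Vert\Delta\Vert_{(3)}\Vert\Gamma\Vert_{(1)}$ | $a_3\sqrt r$ |
| $\{3\}\{4\}\{12\}$ | $\Vert\Delta\Vert_{(1)}\Vert\Gamma\Vert_{(3)}$ | $a_1$ |
| The other four with three blocks | $\Vert\Delta\Vert_{(2)}\Vert\Gamma\Vert_{(3)}$ | $a_2$ |
| $\{1\}\{2\}\{3\}\{4\}$ | $\Vert\Delta\Vert_{(3)}\Vert\Gamma\Vert_{(3)}$ | $a_3$ |

Four of the resulting terms in Ineq. (C.3) are absorbed by the others.

- The term $a_2\sqrt r$ is at most $a_2\sqrt\mu$ if $r\le\mu$, and at most $a_1\sqrt r$ if $r>\mu$.
- The term $\min(h,a_1\sqrt\mu)$ is at most $a_1\sqrt r$ if $r\ge\mu$. Otherwise it is at most $\min(h,\mu)$. This is at most $a_2\sqrt\mu$, because $\min(h,\mu)\le\sqrt{h\mu}\le\sqrt{H\mu}$.
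- The term $a_1$ is at most $a_3\sqrt r$.
- The term $p^{3/2}a_2$ is at most $pa_2\sqrt\mu$ if $p\le\mu$. Otherwise it is at most $p^2a_3$, because $a_2\le a_3\sqrt\mu$.

For $2\le p\le n$ we conclude that

$$\|Z\|_p\lesssim\sigma\sqrt p+p\,b(p).\tag{C.5}$$

This also holds for $p>n$, because every value of $Z$ satisfies

$$|Z|\le2n(n+1)\|\Delta\|_{(3)}\|\Gamma\|_{(3)}\lesssim n^2a_3\le n\,b(n).\tag{C.6}$$

### C.3 Several data points

Let $\Psi(p)=\sigma\sqrt{n_Sp}+p\,b(p)$, so that $R=\gamma\Psi(t)/n_S$. The function $\Psi$ is nondecreasing, and $\Psi(\lambda p)\le\lambda^2\Psi(p)$ for $\lambda\ge1$. We claim that

$$\|\Sigma\|_p\lesssim\Psi(p)\qquad(p\ge2).\tag{C.7}$$

Put $x=n_S/p$. By Ineq. (C.5), the term indexed by $\nu$ in Lemma 2 is at most a constant times

$$p\,\sigma\,\nu^{-1/2}x^{1/\nu}+p\,x^{1/\nu}b(\nu).$$

We have $\nu^{-1/2}x^{1/\nu}\le\sqrt x$, using $\nu\ge2$ when $x\ge1$ and $\nu\ge1/x$ when $x<1$. This bounds the first summand by $\sigma\sqrt{n_Sp}$.

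If $x^{1/\nu}\le e$, the second summand is at most $e\,p\,b(p)$. Otherwise $2\le\nu<\ln x$. Treating $\nu\le4$ and $\nu>4$ separately gives $\nu x^{1/\nu}\le4\sqrt x$. The definition of $b$ gives

$$b(\nu)\le\sigma(2+\sqrt\nu+\nu),\tag{C.8}$$

which is at most $3\sigma\nu$ for $\nu\ge2$. The second summand is then at most $12\sigma\sqrt{n_Sp}$. This proves (C.7).

If $t=\ln(2/\epsilon)$, take $p=3t\ge2$. By Markov's inequality, $|\Sigma|\le e\|\Sigma\|_p\lesssim\Psi(t)$ except with probability at most $e^{-p}\le\epsilon$. If $t=n_Sn$, Ineq. (C.6) gives $|\Sigma|\lesssim\Psi(t)$ with certainty. Together with Eq. (C.1), this proves Ineq. (3.5).

### C.4 Variance

By Wick's theorem, $\phi(g)-\mathbb E\phi(g)$ is the orthogonal sum of $g^\dagger Mg-\mathrm{Tr}M$ and the Wick-ordered quartic form with coefficients $T$. The first has variance $\|M\|_{\rm HS}^2\le16h^2\mu$. The variance of the second is a sum of $2!\,2!=4$ pairings, each of modulus at most $\|T\|_{\{1234\}}^2\le4h^2r$. Ineq. (C.2) gives $\mathbb EZ^2\le16\sigma^2$, and Eq. (C.1) gives Ineq. (3.6). ∎

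## D Proof of Theorem 2

Here $h$ and $H$ are the prescribed numbers, and $a_i,\sigma,b,\Psi$ are computed from them. For a constructed network we write $h'=\|\Delta\|_F$ and $H'=\|\Phi_U\|_F+\|\Phi_{U_S}\|_F$.

**Lemma 4.** *Let $2\le p\le n$. For every sufficiently large $N_B$ there are a QNN with $\|V_l\|_\infty=1$, a parameter value and a target such that*

$$h'<h,\qquad H'<3H,\qquad\|Z\|_p\gtrsim\sigma\sqrt p+p\,b(p).$$

We prove the lemma in Appendices D.1–D.3 and deduce the theorem in Appendix D.4.

### D.1 Networks from mixtures of unitaries

We may assume $d_C=\mu\le n$. If $d_C>n$, build the example for output dimension $n$ and add idle qubits that belong to both $B$ and $C$. With our normalization, this composes $\Phi_U$, $\Phi_{U_S}$ and $\Gamma$ with a Hilbert–Schmidt isometry, so $h'$, $H'$ and $Z$ are unchanged.

Write $A=C\otimes E$ with $\dim E=r$. A vector $g$ has components $g_1,\dots,g_r\in\mathbb C^\mu$, and an operator $X$ has diagonal blocks $X_{kk}$. For each $k$, choose random unitaries $W^{(k)},W_S^{(k)}$ and a random Hermitian contraction $V^{(k)}$ on $\mathbb C^\mu$. With ${\rm Ad}(W)X=WXW^\dagger$, set

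$$\mathcal M_k^\theta=\mathbb E\,{\rm Ad}\big(W^{(k)}e^{-i\theta V^{(k)}}\big),\qquad\mathcal S_k=\mathbb E\,{\rm Ad}\big(W_S^{(k)}\big).$$

We claim that it suffices to work with

$$\Phi_{U(\theta)}(X)=\sum_k\mathcal M_k^\theta(X_{kk}),\qquad\Phi_{U_S}(X)=\sum_k\mathcal S_k(X_{kk}).\tag{D.1}$$

Indeed, form the block-diagonal operators $V,W,W_S$ on $A$. Their joint law has compact support. As $N_B\to\infty$, it is a weak limit of uniform distributions on lists of $d_B$ points $(V_\beta,W_\beta,W_{S,\beta})$ of that support. Take $D=EB$ and

$$V_l=\sum_\beta V_\beta\otimes|\beta\rangle\langle\beta|,\quad U(\theta)=\Big(\sum_\beta W_\beta\otimes|\beta\rangle\langle\beta|\Big)e^{-i\theta V_l},\quad U_S=\sum_\beta W_{S,\beta}\otimes|\beta\rangle\langle\beta|.$$

This is a two-layer QNN whose second angle is zero. Its reduced maps and their derivatives converge to those of Eq. (D.1), so $h'$, $H'$ and $\|Z\|_p$ converge as well. All our choices have $\|V\|_\infty=1$. For maps of the form (D.1), the squared Frobenius norms of the blocks add.

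Next, let $\phi_0(g)=\phi(g)-|g|^4\,\mathbb E\phi(\psi)$. This is a centered homogeneous quartic, equal to $|g|^4Z/(n(n+1))$. For $p\le n$,

$$\big\||g|^4\big\|_p\le\big[n(n+1)\cdots(3n-1)\big]^{1/n}\le9n^2.$$

Independence of $|g|$ and $\psi$ gives $\|Z\|_p\ge\|\phi_0\|_p/9$. It therefore suffices to find, for each of the six quantities

$$\tau_1=h\sqrt{pr},\qquad\tau_2=pa_1\sqrt r,\qquad\tau_3=p^{3/2}a_3\sqrt r,$$

$$\tau_4=p^2a_3,\qquad\tau_5=h\sqrt{p\mu},\qquad\tau_6=pa_2\sqrt\mu,$$

an example with $h'<h$, $H'<3H$ and $\|\phi_0\|_p\gtrsim\tau_i$. We then use the example for the largest one.

If $r=1$, then $\tau_1\le\tau_5$ and $\tau_2,\tau_3\le\tau_4$. If $\mu=2$, then $\tau_5\lesssim\tau_1$ and $\tau_6\lesssim\tau_4$. If both hold, then $h\le4$ and $\tau_1,\tau_5\lesssim\tau_4$. So we need $\tau_1,\tau_2,\tau_3$ only for $r\ge2$, and $\tau_5,\tau_6$ only for $\mu\ge4$.

Below, $P$ is a projection of rank $s$ on $\mathbb C^\mu$, and $Q=I-P$ has rank $q=\mu-s$. The depolarizing channel is $\mathcal D(X)=\mathrm{Tr}(X)I/\mu$.

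### D.2 First family

For $1\le s\le\mu/2$, let

$$\mathcal K(X)=PXP+\mathrm{Tr}(QX)\,Q/q.$$

This is the average of ${\rm Ad}(P+W)$ over Haar random unitaries $W$ on the range of $Q$. The map $\mathcal K_0=\mathcal K-\mathcal D$ is an orthogonal projection of rank $s^2$. Its range has an orthonormal basis $F_1,\dots,F_{s^2}$ of traceless Hermitian matrices. For $s=1$ we have $F_1\propto P-I/\mu$ and $\|F_1\|_\infty^2=1-1/\mu\ge1/2$.

If $V$ is a uniformly random Pauli string with a random sign, then

$$\mathbb E\,{\rm Ad}(e^{-i\theta V})=\cos^2\theta\ {\rm id}+\sin^2\theta\ \mathcal D.\tag{D.2}$$

Following this with $\mathcal K$ gives $\mathcal D+\cos^2\theta\,\mathcal K_0$. Choose $E_1,E_2\subseteq\{1,\dots,r\}$ and $0<\delta\le1/2$, and set

$$\mathcal M_k^\theta=\mathcal D+\mathbf 1_{E_1}(k)\cos^2\theta\ \mathcal K_0,\qquad\mathcal S_k=\mathcal M_k^{\pi/4}+\delta\,\mathbf 1_{E_2}(k)\,\mathcal K_0.$$

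Each $\mathcal S_k$ is a convex combination of $\mathcal D$ and $\mathcal K$, hence a mixture of unitaries. At $\theta=\pi/4$,

$$\phi(g)=\delta\sum_{i=1}^{s^2}\xi_i\zeta_i,\qquad\xi_i=\sum_{k\in E_1}g_k^\dagger F_ig_k,\qquad\zeta_i=\sum_{k\in E_2}g_k^\dagger F_ig_k.$$

The norms satisfy

$$h'=\delta s\sqrt{|E_2|},\qquad H'\le2\|\Phi_U\|_F+h'\le2\sqrt r+s\sqrt{|E_1|}+h'.$$

We make the following choices, with $E_1,E_2$ disjoint in the first three rows and equal in the last.

| Term | $s$ | Size of $E_1$ | Size of $E_2$ | $\delta$ |
|---|---|---|---|---|
| $\tau_1$ | $\lceil h/(4\sqrt r)\rceil$ | $r/2$ | $r/2$ | $h/(8s\sqrt r)$ |
| $\tau_2$ | $1$ | $r/2$ | $r/2$ | $a_1/(8\sqrt r)$ |
| $\tau_3$ | $1$ | $r/2$ | $1$ | $a_3/8$ |
| $\tau_4$ | $1$ | $1$ | $1$ | $a_3/8$ |

In every row $\delta\le1/2$, and $s\le\mu/2$ by Ineq. (3.2). Also $h'\le h/8$ and $H'\le3\sqrt r+3h/8<3H$.

In the first three rows, the families $(\xi_i)$ and $(\zeta_i)$ are centered and independent of each other, so $\phi_0=\phi$. Their covariance matrices are $|E_1|I$ and $|E_2|I$. The required bounds follow row by row.

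1. We have $\|\phi\|_2=\delta sr/2=h\sqrt r/16$, and (A.2) gives $\|\phi_0\|_p\gtrsim\tau_1$.
2. By (A.4), $\|\phi_0\|_p=\delta\|\xi_1\|_p\|\zeta_1\|_p\gtrsim\delta pr\asymp\tau_2$.
3. In the same way, $\|\phi_0\|_p\gtrsim\delta\sqrt{pr}\cdot p\asymp\tau_3$.
4. Here $\phi=\delta(g_1^\dagger F_1g_1)^2$ after relabeling. On the unit sphere it takes the value $0$ and a value at least $\delta/2$. Hence $\max_{|g|=1}|\phi_0|\ge\delta/4$, and (A.3) gives $\|\phi_0\|_p\gtrsim\tau_4$.

The same family attains the order in Ineq. (4.1). The choice $E_1=E_2=\{1,\dots,r\}$, $s=\mu/2$ and $\delta=1/2$ gives $\partial L=\gamma\mu^2r/4$.

### D.3 Second family

Let $\mu\ge4$, and let $s\le\mu/4$ be odd. Then $q$ is odd, so the range of $Q$ carries a Hermitian unitary $V_0$ of trace one. Let $V$ be a Haar random conjugate of $V_0$ with a random sign, extended by zero on the range of $P$.

The twirl of ${\rm Ad}(V_0)$ multiplies traceless matrices on the range of $Q$ by $(|\mathrm{Tr}V_0|^2-1)/(q^2-1)=0$. Thus $\mathbb E\,VXV=\mathrm{Tr}(QX)Q/q$. Since $e^{-i\theta V}=P+\cos\theta\,Q-i\sin\theta\,V$, the averaged channel is

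$$\mathcal M^\theta(X)=PXP+\cos\theta\,(PXQ+QXP)+\cos^2\theta\,QXQ+\sin^2\theta\,\mathrm{Tr}(QX)\,Q/q.$$

Choose an integer $1\le j\le r$ and a number $0<u\le\mu/2$. Fix $\theta\in[\pi/4,\pi/2)$ by $\cos^2\theta=u/\mu$. On the first $j$ blocks, use $\mathcal M^\theta$ for the network and $\mathcal M^{\pi-\theta}$ for the fixed target. On the remaining blocks, use $\mathcal D$ for both.

The self-adjoint map $\mathcal M^\theta$ has eigenvalues $1$, $\cos\theta$ and $\cos^2\theta$, with multiplicities $s^2+1$, $2sq$ and $q^2-1$. On each of the first $j$ blocks, $\Delta$ acts as $X\mapsto2\cos\theta\,(PXQ+QXP)$. Consequently,

$$h'^2\le8usj,\qquad H'\le2\sqrt r+2\sqrt j\,(s+u).\tag{D.3}$$

Only the off-diagonal part of $\Gamma$ contributes to $\phi$. With $\rho=\sum_{k\le j}g_kg_k^\dagger$,

$$\phi(g)=-4\cos\theta\sin\theta\ \mathrm{Tr}(P\rho Q\rho).$$

To remove the mean, choose a projection $P'\le Q$ of rank $s$, and put $Q'=Q-P'$. Let $\Omega$ be a unitary that exchanges the ranges of $P$ and $P'$ and fixes the range of $Q'$, acting in the same way on every block. Then

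$$\phi_0(g)-\phi_0(\Omega g)=-4\cos\theta\sin\theta\ \mathrm{Tr}\left[(P-P')\rho Q'\rho\right].$$

The $p$-norm of the left side is at most $2\|\phi_0\|_p$. Averaging the trace on the right over the vectors $Q'g_k$ gives

$$(\mu-2s)\sum_{k\le j}g_k^\dagger(P-P')g_k.$$

We have $\mu-2s\ge\mu/2$ and $\cos\theta\sin\theta\ge\sqrt{u/(2\mu)}$. Jensen's inequality and (A.4) therefore yield

$$\|\phi_0\|_p\gtrsim\sqrt{\mu u}\,\big(\sqrt{psj}+p\big).\tag{D.4}$$

For $\tau_5$, take $j=\lceil h^2/(4\mu^2)\rceil\le r$ and put $y=h/(8\sqrt j)\le\mu/4$. Let $s$ be the largest odd integer not exceeding $\max(1,y)$, so that $y/3\le s\le\mu/4$. Take $u=y^2/(2s)\le3y/2\le\mu/2$. Then $usj=h^2/128$. Ineq. (D.3) gives $h'\le h/4$ and $H'\le4\sqrt r+5h/8<3H$, while Ineq. (D.4) gives $\|\phi_0\|_p\gtrsim\tau_5$.

For $\tau_6$, take $s=j=1$ and $u=a_2^2/32$. Then $h'\le h/2$ and $H'\le2\sqrt r+2+H/16<3H$. Ineq. (D.4) gives $\|\phi_0\|_p\gtrsim\tau_6$. This proves Lemma 4. ∎

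### D.4 From moments to probabilities

Let $2\le p\le n_Sn$ and $x=n_S/p$. If $\sigma\sqrt{n_Sp}\ge p\,b(p)$, set $\nu=\max(2,1/x)$. Otherwise set $\nu=\min(p,n)$. In either case $2\le\nu\le n$, the value $\nu$ is allowed in Lemma 2, and $x^{1/\nu}\ge\nu^{-1/\nu}\ge1/2$.

Use the network of Lemma 4 for the moment $\nu$. In the first case, Lemma 2 gives

$$\|\Sigma\|_p\gtrsim p\,\sigma\,\nu^{-1/2}x^{1/\nu}\gtrsim\sigma\sqrt{n_Sp}.$$

In the second case, it gives $\|\Sigma\|_p\gtrsim p\,b(\nu)=p\,b(p)$. Thus $\|\Sigma\|_p\gtrsim\Psi(p)$ in both cases.

Since $h'<h$ and $H'<3H$, Ineq. (C.7) gives $\|\Sigma\|_{2p}\lesssim\Psi(2p)\le4\Psi(p)$. The Paley–Zygmund inequality now shows that

$$\mathrm{Prob}\left[|\Sigma|\ge\tfrac12\|\Sigma\|_p\right]\ge(1-2^{-p})^2\left(\frac{\|\Sigma\|_p}{\|\Sigma\|_{2p}}\right)^{2p}>e^{-K_0p}$$

for an absolute constant $K_0\ge1$.

Set $\epsilon_0=e^{-2K_0}$. For $\epsilon\le\epsilon_0$, take $p=\min(K_0^{-1}\ln(1/\epsilon),\,n_Sn)$. Then $p\ge2$ and $e^{-K_0p}\ge\epsilon$. Also $p\ge t/(2K_0)$, so $\Psi(p)\ge\Psi(t)/(2K_0)^2$. Eq. (C.1) gives Ineq. (3.9). ∎

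## E Proofs of the corollaries and Proposition 1

### E.1 Proof of Corollary 1

Take $h=H$ and $n_S=1$, so that $t\le n$. Ineq. (3.2) gives $\sigma\le3n^{3/2}$ and $b(t)\le4n$. Hence

$$R(H,H)\le7\gamma n^{3/2}\sqrt t\le\frac7{d_C}\sqrt{\frac tn}.$$

On the other hand, $L_+\ge4\gamma r$ implies $\eta_g\ge16(d_C+\sqrt n)/d_C$, and $f(\epsilon)\ge\sqrt{t/n}$. This proves Ineq. (3.7).

Ineq. (C.8) holds for every positive argument. Together with $t\ge\ln2$, it gives

$$R(H,H)\lesssim\gamma\sigma t^2\le\frac{t^2\sqrt{(n+\mu^2)L_+}}{n\,d_C}.$$

Dividing by $\eta_gf(\epsilon)\ge\sqrt{ntL_+}$ and using $\mu\le d_C$ proves Ineq. (3.8). ∎

### E.2 Proof of Corollary 2

By Eqs. (B.2) and (B.3),

$$\partial\hat L-G\,\partial\overline{\rm OTOC}(U)=(\partial\hat L-\partial L)-2\gamma\langle\Phi_{U_S},\Gamma\rangle_F.$$

The first term has mean zero given $U_S$, so the second moments of the two terms add.

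The true error has degree two in $U_S$ and in its conjugate. Therefore $\mathbb E_{U_S}L=L_{\rm scram}\le2G$ for a 2-design. After division by $G^2$, Ineq. (3.6) bounds the first contribution by

$$\frac{128(n+\mu^2)}{n_Sn^3}\le\frac{192}{n_Sn}.$$

In the normalized Pauli bases, $\Phi_{U_S}$ has entries $\sqrt r\,\langle O_CU_SO_AU_S^\dagger\rangle$. The entries of $\Gamma$ vanish if either string is the identity. For non-identity strings, the variables $\langle O_CU_SO_AU_S^\dagger\rangle$ are pairwise orthogonal and have second moment $1/(d_{\rm tot}^2-1)$. This can be read off from the Clifford group, which is a 2-design. The second contribution is thus

$$\frac{4\gamma^2}{G^2}\,\frac{r\|\Gamma\|_F^2}{d_{\rm tot}^2-1}\le\frac{16\mu^2}{n^4(d_{\rm tot}^2-1)}\le\frac{16}{n^2(d_{\rm tot}^2-1)}.$$

Adding the two proves Ineq. (3.10). ∎

### E.3 Proof of Proposition 1

Let $\mathbf K(W)$ be the matrix whose columns are the vectorized operators $K_\kappa$ from the proof of Lemma 3. It is linear in $W$. By Eq. (B.5), its Schatten 4-norm equals $\|\Phi_W\|_F^{1/2}$. Hence

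$$\mathcal N(W)=\left(\frac\mu{n^3}\|\Phi_W\|_F^2\right)^{1/4}$$

is a norm, and $\overline{\rm OTOC}(U)=\mathcal N(U)^4$. The triangle inequality and Lemma 3 give

$$|\partial\mathcal N(U)|\le\mathcal N(\partial U)\le\left(\frac{\mu^3r}{n^3}\right)^{1/4}=\frac1{\sqrt r}.$$

This proves Ineq. (3.11).

For sharpness, take $d_A=d_C=n$ and the network realizing Eq. (D.2). Its OTOC is $n^{-2}+(1-n^{-2})\cos^4\theta$. For fixed $\theta\in(0,\pi/2)$, the ratio of the two sides of Ineq. (3.11) tends to $\sin\theta$ as $n\to\infty$. Letting $\theta\to\pi/2$ sends this ratio to one and the OTOC to zero. ∎
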